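# Optimal Solutions to the Problem of Side-Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logic of intention has to give up closure under equivalence. How much of the normal logic of intention can it keep? We answer this for extensions of Khaitovich and Özgün's problem-sensitive logic $\mathsf{Log}$ that are closed under Boolean substitution, in their language with one agent, a global modality and no nested intentions. Such an extension is a *solution* if it is included in a chosen normal base logic and leaves room for an unintended equivalent in every consistent context. It is *optimal* if it is a maximal solution. We represent the optimal solutions for every base logic. All of them are complete for models whose decision problems form a chain, and $\mathsf{Log}$ is never among them. There are exactly four when the base says that the agent knows her intentions. There are countably infinitely many, which we list, when it says that any consistent intentions are a priori possible in any circumstances. There are continuum many for the least base. In the first and last cases, exactly one optimal solution is preserved under generated submodels, and it adds a single axiom to $\mathsf{Log}$.

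## 1 Introduction

Knowing that two outcomes come together does not commit us to intending both. A juror who must choose between two finalists may intend that Ann wins. She knows that Ann wins just in case Bob loses, but she need not intend that Bob loses. Normal modal logics cannot describe her, because they close intention under equivalence. This is one form of the *problem of side-effects* [3, 4].

Beddor and Goldstein [1] respond by making intention sensitive to a decision problem, modeled as a partition. Khaitovich and Özgün [8] observe that this still forces closure under equivalence for atoms. They replace partitions by a semilattice of unstructured problems and axiomatize the resulting logic, $\mathsf{Log}$. Their stated goal is to avoid both overgeneration and undergeneration. They show that $\mathsf{Log}$ omits the offending closure principles and retains several desirable ones. This leaves open whether it omits more than it has to. We therefore ask: *what are the strongest logics, between $\mathsf{Log}$ and a normal logic of intention, that are free of side-effects in every context?*

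Questions of this shape are familiar elsewhere. Świrydowicz [11] showed that the logic $\mathsf R$ has exactly two maximal extensions with the variable-sharing property. McGee [9] showed that maximal consistency does not single out a set of instances of Tarski's schema. To our knowledge, the question has not been raised for $\mathsf{Log}$, or for the related logics of awareness [5] and topic-sensitive belief [10].

Our key observation is that a logic which always leaves room for one more unintended equivalent must admit models of a very regular shape, which we call *towers*. This reduces the question to finite combinatorics. The answer depends on how the global modality $\boxplus$ is read, and [8] allows two readings.

| Assumption in the normal base logic | Optimal solutions |
|---|---|
| The agent knows her intentions | exactly $4$, each decidable |
| Any consistent intentions are a priori possible in any circumstances | exactly $\aleph_0$, each decidable |
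| None | exactly $2^{\aleph_0}$ |

For the second row we borrow a method of Glasner and Gutman [6]. They use the dual Ramsey theorem and "stable collections" of sets to classify certain minimal flows. We need, and prove, a classification of such collections for pairs consisting of a point and a set.

Section 2 makes the question precise. Section 3 represents the optimal solutions over an arbitrary base logic. Section 4 counts them for the three bases and isolates a canonical one for the first and the last. The longer proofs are in the appendices.

## 2 Logics of Intention and Side-Effects in Context

We first recall the framework of [8]. Boolean formulas $\alpha,\beta$ are built from $\top$ and a countably infinite set $\mathsf{Prop}$ of atoms. Formulas are given by
$$\varphi::=\alpha\mid I\alpha\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\boxplus\varphi .$$
Write $\Diamond$ for $\neg\boxplus\neg$. Write $D\alpha$, read "$\alpha$ is defined on the agent's decision problem", for $I\bigwedge_{p\in Var(\alpha)}(p\vee\neg p)$. Empty conjunctions are $\top$ and empty disjunctions are $\neg\top$.

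A *model* is a tuple $\mathcal M=(W,R,(P,\oplus,s),f,V)$. Here $(W,R,V)$ is a serial Kripke model, $(P,\oplus)$ is a complete join-semilattice of problems, $f:W\to P$, and each $s(p)\subseteq P$ is upward closed. By [8, Definition 6 and Lemma 2], $s$ extends to Boolean formulas by $s(\alpha)=\bigcap_{p\in Var(\alpha)}s(p)$. The modality $\boxplus$ is global, and
$$\mathcal M,w\models I\alpha\quad\text{iff}\quad R(w)\subseteq[\![\alpha]\!]\text{ and }f(w)\in s(\alpha).$$
Thus $D\alpha$ holds at $w$ iff $f(w)\in s(\alpha)$. The logic $\mathsf{Log}$ consists of classical logic, $\mathsf{S5}$ for $\boxplus$, and the following axioms:

- (Ax1) $I\top$
- (Ax2) $I\alpha\to D\alpha$
- (Ax3) $I\alpha\to\neg I\neg\alpha$
- (Ax4) $(I\alpha\wedge I\beta)\leftrightarrow I(\alpha\wedge\beta)$
- (Ax5) $\boxplus(\alpha\to\beta)\to((I\alpha\wedge D\beta)\to I\beta)$

It is sound and strongly complete [8, Theorem 2].

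**Definition 1 (Logics).** A *logic* is a set $L\supseteq\mathsf{Log}$ of formulas closed under modus ponens, necessitation for $\boxplus$, and substitution of Boolean formulas for atoms. The least logic containing $L$ and $\varphi$ is $L+\varphi$. A formula $\chi$ is *$L$-consistent* if $\neg\chi\notin L$. An *$L$-model* makes $L$ true at every world.

Substitutions are Boolean because only Boolean formulas can be objects of intention. We use three elementary facts.

- *Substitution.* Let $\mathcal M^\sigma$ interpret $p$ by $[\![\sigma p]\!]$ and $s(\sigma p)$. Then $\mathcal M^\sigma,w\models\varphi$ iff $\mathcal M,w\models\sigma\varphi$. So $\mathcal M^\sigma$ is an $L$-model whenever $\mathcal M$ is.
- *Completeness.* If all finite conjunctions from a set of formulas are $L$-consistent, the set is satisfied in an $L$-model. This follows from strong completeness of $\mathsf{Log}$ and necessitation.
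- *Transfer.* Suppose a surjection between the worlds of two models preserves the truth values of the atoms in $Q\subseteq\mathsf{Prop}$ and of all $I\alpha$ over $Q$. Then it preserves the truth values of all formulas over $Q$. This is an immediate induction, since $I$ is never nested.

Closure under equivalence is the formula
$$\mathsf{Eq}:\qquad\boxplus(p\leftrightarrow q)\to(Ip\leftrightarrow Iq).$$
A logic contains $\mathsf{Eq}$ iff it contains $Dq$. For one direction, substitute $\top$ for $p$ and $q\vee\neg q$ for $q$. For the other, use Ax5. Hence $\mathsf N:=\mathsf{Log}+Dq$ is the least logic containing $\mathsf{Eq}$. In it, $I$ is an ordinary serial box.

**Definition 2 (Base logics).** A *base logic* is a consistent logic containing $\mathsf N$. Besides $\mathsf N$, we consider two:

- $\mathsf N_{\rm kn}=\mathsf N+(Ip\to\boxplus Ip)$.
- $\mathsf N_{\rm ap}$, which adds to $\mathsf N$, for every $k\ge1$, the axiom
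$$\Big(\Diamond p\wedge\bigwedge_{i=1}^k\Diamond q_i\Big)\to\Diamond\Big(p\wedge I\bigvee_{i=1}^kq_i\wedge\bigwedge_{i=1}^k\neg I\neg q_i\Big).$$

If $\boxplus$ is knowledge, $\mathsf N_{\rm kn}$ says that the agent knows what she intends. If $\boxplus$ is apriority, $\mathsf N_{\rm ap}$ says that any possible circumstance is compatible with her settling on any range of possible outcomes.

One might look for the maximal sublogics of a base that omit $\mathsf{Eq}$. But these escape side-effects only on a technicality: they restore closure as soon as any Boolean formula is contingent.

**Proposition 1.** *Let $B$ be a base logic. If $L$ is maximal among the logics included in $B$ that omit $\mathsf{Eq}$, then $L$ contains $(\Diamond r\wedge\Diamond\neg r)\to\mathsf{Eq}$.*

*Proof.* Take an $L$-model $\mathcal M$ in which $Dq$ fails somewhere. Let $L'$ consist of the formulas true throughout $\mathcal M^\sigma$ for every $\sigma$ that sends each atom to a tautology or a contradiction. Then $L'$ is a logic containing $L$ and $\neg(\Diamond r\wedge\Diamond\neg r)$. It omits $Dq$, as the substitution $p\mapsto p\vee\neg p$ shows. By maximality, $L=B\cap L'$. The formula in question belongs to both $B$ and $L'$. ∎

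The juror's case supports a stronger demand. However much we have said about an agent, logic alone should not make her intend something we have not mentioned, merely because it is equivalent to something she does intend.

**Definition 3 (Solutions).** A logic $L$ is *safe* if, whenever $\chi\wedge I\alpha$ is $L$-consistent and the atom $q$ does not occur in it,
$$\chi\wedge I\alpha\wedge\boxplus(\alpha\leftrightarrow q)\wedge\neg Iq$$
is $L$-consistent. A *solution* for a base logic $B$ is a safe logic $L\subseteq B$. It is *optimal* if no solution for $B$ properly includes it.

**Lemma 1.** *$L$ is safe iff $\chi\wedge\neg Dq$ is $L$-consistent whenever $\chi$ is $L$-consistent and $q$ does not occur in $\chi$.*

*Proof.* From left to right, take $\alpha=\top$ and use Ax1 and Ax5. Conversely, suppose that $L$ contains $(\chi\wedge I\alpha\wedge\boxplus(\alpha\leftrightarrow q))\to Iq$, with $q$ fresh. Substitute $\alpha\wedge(q\vee\neg q)$ for $q$. The third conjunct becomes a theorem, so Ax4 gives $(\chi\wedge I\alpha)\to Dq$. Hence $\chi\wedge I\alpha$ is $L$-inconsistent. ∎

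In particular $\mathsf{Log}$ is safe, since we can always reset $s(q)$ to $\emptyset$. Strengthening it involves real choices.

**Example 1.** Consider the principles
$$\mathsf{Fix}:\ Dp\to\boxplus Dp\qquad\text{and}\qquad\mathsf{Poss}:\ \Diamond Dp.$$
The first says that what is defined on the agent's problem does not vary between worlds. The second says that anything could be defined on her problem. Each belongs to a solution (Corollary 1 below). Together they yield $\Diamond\boxplus Dp$, hence $Dp$, and so bring back $\mathsf{Eq}$.

## 3 Formalizing Solutions as Markings

**Definition 4 (Structures).** A *structure* is a pair $\mathbf A=(A,T)$, where $A$ is a finite nonempty set of *states* and $T$ is a set of *situations* $(a,S)$ with $a\in A$ and $\emptyset\ne S\subseteq A$. Every state must be the first coordinate of some situation. A *marked structure* is a pair $(\mathbf A,Z)$, where $Z\subseteq T$ is called the *mark*.

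A map $g$ on states acts on situations by $g(a,S)=(g(a),g[S])$. The corresponding *quotient* of $(\mathbf A,Z)$ has states $g[A]$, situations $g[T]$ and mark $g[Z]$.

A situation records how things are and which states are conative alternatives. Isomorphic copies count as quotients, and we identify them when counting.

**Definition 5 (Towers).** The *tower* of $(\mathbf A,Z)$ has the worlds
$$(T\times\{0\})\ \cup\ (Z\times\{1,2,\dots\}).$$
The world $(t,i)$ lies on *floor* $i$. The $R$-successors of $((a,S),i)$ are the worlds on floor $0$ whose state is in $S$. The problems are $\mathbb N\cup\{\infty\}$, with $\oplus=\max$ and $f(t,i)=i$.

An *interpretation* gives each atom a set $v(p)\subseteq A$ and a *level* $\ell(p)\in\mathbb N$. It makes the tower a model, in which $p$ is true at the worlds with state in $v(p)$ and $s(p)=\{j:j\ge\ell(p)\}$.

Extend $v$ to Boolean formulas as usual, and let $\ell(\alpha)$ be the largest level of an atom in $\alpha$, or $0$ if there is none. Then
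$$((a,S),i)\models I\alpha\quad\text{iff}\quad S\subseteq v(\alpha)\text{ and }i\ge\ell(\alpha).$$
So the marked situations are those in which the agent may face arbitrarily rich problems.

Let $\Lambda(\mathbf A,Z)$ be the set of formulas true throughout the tower under every interpretation. For a class $\mathcal K$ of marked structures, let $\Lambda(\mathcal K)$ be the intersection of these sets. Let $\Lambda_0(\mathbf A)$ be the set of formulas true throughout the tower of $(\mathbf A,\emptyset)$ under every interpretation with all levels $0$. Call $\mathbf A$ a *$B$-structure* if $B\subseteq\Lambda_0(\mathbf A)$.

**Lemma 2.** *$\Lambda(\mathbf A,Z)$ is a safe logic included in $\Lambda_0(\mathbf A)$. Passing to a quotient can only enlarge $\Lambda(\mathbf A,Z)$ and $\Lambda_0(\mathbf A)$.*

*Proof.* A substitution $\sigma$ amounts to the new interpretation $p\mapsto(v(\sigma p),\ell(\sigma p))$, so $\Lambda(\mathbf A,Z)$ is a logic. If $\chi$ holds at $(t,i)$ and $q$ is fresh, resetting $\ell(q)$ to $i+1$ makes $\chi\wedge\neg Dq$ true there. This gives safety. The inclusion follows by transfer along $(t,i)\mapsto(t,0)$. For quotients, pull the interpretation back along $g$ and transfer along $(t,i)\mapsto(g(t),i)$. ∎

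The next four lemmas are proved in Appendix A. The central one is Lemma 4, which says that no safe logic can avoid towers.

**Lemma 3.** *Let $\varphi$ fail somewhere in $\mathcal M$, and suppose that each atom of $\varphi$ is defined everywhere or nowhere. Let $e(w)$ be the set of atoms of $\varphi$ true at $w$, and let $\mathbf A$ have states $e[W]$ and situations $(e(w),e[R(w)])$ for $w\in W$. Then $\varphi\notin\Lambda(\mathbf A,\emptyset)$. If $\mathcal M$ is a $B$-model for a base logic $B$, then $\mathbf A$ is a $B$-structure and $\varphi\notin\Lambda_0(\mathbf A)$.*

**Lemma 4.** *If $L$ is safe and $L\subseteq\Lambda_0(\mathbf A)$, then $L\subseteq\Lambda(\mathbf A,Z)$ for some mark $Z$.*

**Lemma 5.** *If $\mathcal K$ is closed under quotients and $\Lambda(\mathcal K)\subseteq\Lambda(\mathbf A,Z)$, then $(\mathbf A,Z)\in\mathcal K$.*

**Lemma 6.** *If $\mathcal K$ is decidable and closed under quotients, then $\Lambda(\mathcal K)$ is decidable.*

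**Definition 6 (Markings).** A *marking* of a base logic $B$ is a class of marked $B$-structures that is closed under quotients and gives every $B$-structure at least one mark. It is *minimal* if it properly includes no other marking of $B$.

A marking is certainly minimal if it gives each structure only one mark up to isomorphism.

**Theorem 1 (Representation).** *For every base logic $B$, the map $\mathcal K\mapsto\Lambda(\mathcal K)$ is a bijection from the minimal markings of $B$ onto the optimal solutions for $B$. Every solution is included in an optimal one.*

*Proof.* Let $\mathcal K$ be a marking. Intersections of safe logics are safe, so $\Lambda(\mathcal K)$ is safe. By completeness and Lemma 3, $B$ is the intersection of the sets $\Lambda_0(\mathbf A)$ over all $B$-structures. By Lemma 2, then, $\Lambda(\mathcal K)\subseteq B$. So $\Lambda(\mathcal K)$ is a solution.

Let $L$ be any solution. By Lemmas 2 and 4, the marked $B$-structures with $L\subseteq\Lambda(\mathbf A,Z)$ form a marking. The intersection of a chain of markings is a marking, because each structure has only finitely many marks. By Zorn's lemma, every marking includes a minimal one. Hence $L\subseteq\Lambda(\mathcal K')$ for some minimal $\mathcal K'$, with equality if $L$ is optimal.

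Now let $\mathcal K$ be minimal and let $L\supseteq\Lambda(\mathcal K)$ be a solution. With $\mathcal K'$ as above, Lemma 5 gives $\mathcal K'\subseteq\mathcal K$. So $\mathcal K'=\mathcal K$ and $L=\Lambda(\mathcal K)$, which shows that $\Lambda(\mathcal K)$ is optimal. Injectivity also follows from Lemma 5. ∎

**Corollary 1.** *Let $B$ be a base logic.*

1. *Every optimal solution for $B$ is sound and complete for a class of models whose problems form a chain. It contains $\boxplus(Dp\to Dq)\vee\boxplus(Dq\to Dp)$.*
2. *$\mathsf{Log}$ is not optimal for $B$.*
3. *Some optimal solution contains $\mathsf{Fix}$, and another contains $\mathsf{Poss}$. So $B$ has no greatest solution.*

*Proof.* Item 1 follows from the definition of towers. Its formula fails in a model with one world where $p$ is defined but $q$ is not, and another where the reverse holds. This gives item 2. For item 3, use the minimal markings given by $Z=\emptyset$ and by $Z=T$. ∎

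Thus an optimal solution never needs the fusion of two problems to differ from both of them.

## 4 The Optimal Logics of Intention

### 4.1 The global modality as knowledge

The $\mathsf N_{\rm kn}$-structures are those with $T=A\times\{S\}$ for a single $S$. Such structures clearly validate the axiom. Conversely, if $(a,S),(a',S')\in T$, then the axiom with $v(p)=S$ gives $S'\subseteq S$, and symmetrically. We write these structures as $(A,S)$ and regard marks as subsets of $A$.

**Theorem 2.** *There are exactly four optimal solutions for $\mathsf N_{\rm kn}$, and each is decidable. Their markings are given by*
$$Z=\emptyset,\qquad Z=\{a\}\text{ for some }a\in S,\qquad Z=S,\qquad Z=A.$$

*Proof.* Each condition is preserved by quotients and determines the mark up to isomorphism. So each defines a minimal marking. The four differ when $|A|=3$ and $|S|=2$, and their logics are decidable by Lemma 6.

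Let $\mathcal K$ be any marking and fix $n\ge1$. Choose $(A',S',Z')\in\mathcal K$ with $|S'|=|A'\setminus S'|=2n$. Given $(A,S)$ with $|A|\le n$, pick $a\in S$. Define $g:A'\to A$ by the first case that applies, sending every unmentioned state to $a$.

1. If $|Z'\setminus S'|\ge n$, map $Z'\setminus S'$ onto $A$ and $S'$ onto $S$. Then $g[Z']=A$.
2. If $|Z'\cap S'|\ge n$, map $A'\setminus(S'\cup Z')$ onto $A$ and $Z'\cap S'$ onto $S$. Then $g[Z']=S$.
3. Otherwise, map $A'\setminus(S'\cup Z')$ onto $A$ and $S'\setminus Z'$ onto $S$. Then $g[Z']$ is $\emptyset$ if $Z'$ is empty, and $\{a\}$ if not.

In every case $g[A']=A$ and $g[S']=S$. Which kind of mark results depends only on $(A',S',Z')$. One kind results for infinitely many $n$, so $\mathcal K$ includes the corresponding marking. Now apply Theorem 1. ∎

### 4.2 The global modality as apriority

Write $[n]=\{1,\dots,n\}$, and let $Y_n$ be the set of all pairs $(x,S)$ with $x\in[n]$ and $\emptyset\neq S\subseteq[n]$. Up to isomorphism, the $\mathsf N_{\rm ap}$-structures are the *full* structures $\mathbf F_n=([n],Y_n)$. Interpreting the atoms of the axioms by singletons forces fullness. Conversely, a full structure satisfies the consequent at any situation $(x,\bigcup_iv(q_i))$ with $x\in v(p)$.

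**Definition 7 (Basic sequences).** Choose $k\in\mathbb N$, a row of the table below, and one of the conditions in that row. The resulting *basic sequence* has as its $n$th term the set of all $(x,H\cup F)\in Y_n$ such that $|F|\le k$, $H$ has the given shape, and the chosen condition holds.

| Shape of $H$ | Available conditions on $x$ |
|---|---|
| $\emptyset$ | none; $x=1$; $x\in F$ |
| $\{1\}$ | none; $x=1$; $x\in F$ |
| $[b]$, for any $1\le b\le n$ | none; $x=1$; $x\in F$; $x\le b$; $x\le b+1$ |
| $[n]$ | none; $x=1$ |

**Theorem 3.** *The optimal solutions for $\mathsf N_{\rm ap}$ are exactly the logics $\bigcap_{n\ge1}\Lambda(\mathbf F_n,Z_n)$, where $(Z_n)$ is the termwise union of a possibly empty family of basic sequences. There are countably infinitely many, and each is decidable.*

The proof is in Appendix B.

**Example 2.** Take $H=\emptyset$, $k=1$ and the condition $x\in F$. This marks the situations $(x,\{x\})$. The resulting optimal solution contains
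$$(\Diamond\neg Dq\wedge Dq\wedge Dp)\to(Ip\leftrightarrow p).$$
Once the agent considers something she might not have considered, she intends exactly the truths defined on her problem. So an optimal solution need not be a plausible one. We return to this in Section 4.4.

### 4.3 The least base logic

**Theorem 4.** *There are exactly $2^{\aleph_0}$ optimal solutions for $\mathsf N$. In particular, all but countably many are not recursively axiomatizable.*

*Proof.* Every structure is an $\mathsf N$-structure. A *path* is a sequence of situations $t_i=(a_i,S_i)$, for $i\in\mathbb N$, with $a_{i+1}\in S_i$. Every structure has a path, and quotient maps send paths to paths.

For $E\subseteq\mathbb N$, let $X_E$ be the set of finite sums of distinct powers $2^j$ with $j\in E$, including $0$. Let $\mathcal K_E$ consist of all $(\mathbf A,\{t_i:i\in X_E\})$ with $(t_i)$ a path in $\mathbf A$. This is a marking of $\mathsf N$. Choose a minimal marking $\mathcal K'_E\subseteq\mathcal K_E$.

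Consider the structure with states $\mathbb Z/2^k\mathbb Z$ and situations $(a,\{a+1\})$. Its paths satisfy $a_i=a_0+i$. So each of its marks in $\mathcal K'_E$ corresponds to a translate of $X_E$ modulo $2^k$, and has exactly
$$2^{|E\cap\{0,\dots,k-1\}|}$$
elements. As $k$ varies, these numbers determine $E$. Hence the $\mathcal K'_E$ are pairwise distinct, and Theorem 1 gives $2^{\aleph_0}$ optimal solutions. There are no more, since the language is countable. ∎

### 4.4 Persistence and uniqueness

Maximality alone does not select a logic, but one further requirement does. Read $\boxplus$ as knowledge, and suppose that the agent learns something which eliminates none of her conative alternatives. The laws of intention should still hold afterwards.

**Definition 8 (Persistence).** A logic $L$ is *persistent* if the restriction of any $L$-model to a nonempty $R$-closed set of worlds is again an $L$-model.

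**Theorem 5.** *The logic $\mathsf{Log}+\mathsf{Fix}$ is the only persistent optimal solution for $\mathsf N$, and it includes every persistent solution for $\mathsf N$. The same holds for $\mathsf{Log}+(Ip\to\boxplus Ip)$ and $\mathsf N_{\rm kn}$.*

*Proof.* Let $B$ be either base. Let $L_\emptyset$ be the optimal solution given by the marking $Z=\emptyset$.

Suppose that $L$ is a persistent solution and $\mathbf A$ is a $B$-structure. By Lemma 4, the tower of some $(\mathbf A,Z)$ is an $L$-model under every interpretation. Its floor $0$ is $R$-closed and is the tower of $(\mathbf A,\emptyset)$. So $L\subseteq\Lambda(\mathbf A,\emptyset)$, and hence $L\subseteq L_\emptyset$.

Let $L^*$ be the logic named in the theorem for $B$. A model is an $L^*$-model iff every substitution instance of the added axiom holds throughout it. Restriction to an $R$-closed set preserves the truth values of all $I\alpha$, so $L^*$ is persistent. The added axiom holds in the tower of $(\mathbf A,\emptyset)$ for each $B$-structure $\mathbf A$, so $L^*\subseteq L_\emptyset$.

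For the converse, let $\varphi$ fail in an $L^*$-model. In both cases $\mathsf{Fix}\in L^*$, so each atom is defined everywhere or nowhere. For $B=\mathsf N$, Lemma 3 gives $\varphi\notin L_\emptyset$. For $B=\mathsf N_{\rm kn}$, each $I\alpha$ has the same truth value at all worlds. We may therefore replace every $R(w)$ by one fixed $R(w_0)$ without changing any truth value. Lemma 3 then produces an $\mathsf N_{\rm kn}$-structure, and again $\varphi\notin L_\emptyset$. So $L^*=L_\emptyset$. Any persistent optimal solution is included in this solution, and thus equals it. ∎

Khaitovich and Özgün point out that $\mathsf{Log}$ resembles the belief logic of Özgün and Berto [10], but lacks the counterpart $Ip\to\boxplus Ip$ of one of its axioms. By Theorem 5, once this axiom is restored, no further extension within $\mathsf N_{\rm kn}$ is safe.

## 5 Conclusions and Future Work

We have characterized the maximal safe extensions of $\mathsf{Log}$ within any base logic. They all need only linearly ordered decision problems. For the three bases considered, they number $4$, $\aleph_0$ and $2^{\aleph_0}$. For the first and the last base, persistence picks out exactly one.

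Some questions remain. We have not determined which other optimal solutions are finitely axiomatizable, or whether one can decide if a given theorem of $\mathsf N$ belongs to some solution. Our transfer principle also depends on the absence of nested intentions, so a language with intentions to intend would need a different argument.

## References

[1] B. Beddor and S. Goldstein (2023). A question-sensitive theory of intention. *The Philosophical Quarterly* 73, 346–378.

[2] P. Blackburn, M. de Rijke and Y. Venema (2001). *Modal Logic*. Cambridge University Press.

[3] M. Bratman (1987). *Intention, Plans, and Practical Reason*. Harvard University Press.

[4] P. Cohen and H. Levesque (1990). Intention is choice with commitment. *Artificial Intelligence* 42, 213–261.

[5] R. Fagin and J. Halpern (1987). Belief, awareness, and limited reasoning. *Artificial Intelligence* 34, 39–76.

[6] E. Glasner and Y. Gutman (2011). Minimal hyperspace actions of homeomorphism groups of h-homogeneous spaces. arXiv:1107.1436.

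[7] R. Graham and B. Rothschild (1971). Ramsey's theorem for $n$-parameter sets. *Transactions of the American Mathematical Society* 159, 257–292.

[8] D. Khaitovich and A. Özgün (2025). Hyperintensional intention. *Proceedings of TARK 2025*. arXiv:2511.22371.

[9] V. McGee (1992). Maximal consistent sets of instances of Tarski's schema (T). *Journal of Philosophical Logic* 21, 235–241.

[10] A. Özgün and F. Berto (2021). Dynamic hyperintensional belief revision. *The Review of Symbolic Logic* 14, 766–811.

[11] K. Świrydowicz (1999). There exist exactly two maximal strictly relevant extensions of the relevant logic R. *The Journal of Symbolic Logic* 64(3).

## A Proofs from Section 3

**Proof of Lemma 3.** For each atom $p$ of $\varphi$, put $v(p)=\{a:p\in a\}$. Put $\ell(p)=0$ if $p$ is defined everywhere, and $\ell(p)=1$ otherwise. The map $w\mapsto((e(w),e[R(w)]),0)$ is onto the tower of $(\mathbf A,\emptyset)$ and satisfies the hypothesis of transfer for $Var(\varphi)$. So $\varphi$ fails in this tower.

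If $\mathcal M$ is a $B$-model, every Boolean formula is defined everywhere. All levels can then be taken to be $0$, so $\varphi\notin\Lambda_0(\mathbf A)$. Given any interpretation $v'$ with all levels $0$, choose for each atom $p$ a Boolean formula $\sigma p$ over $Var(\varphi)$ that is true exactly on $e^{-1}[v'(p)]$. The same map transfers $B$ from $\mathcal M^\sigma$ to the tower under $v'$. So $\mathbf A$ is a $B$-structure. ∎

The next two proofs use characteristic formulas in the style of Jankov and Fine (see [2]). Given $\mathbf A=(A,T)$, choose distinct atoms $p_a$ for $a\in A$. Put $p_S=\bigvee_{a\in S}p_a$ and
$$\theta_{(a,S)}=p_a\wedge Ip_S\wedge\bigwedge_{b\in S}\neg I\neg p_b,$$
$$\delta_{\mathbf A}=\boxplus\Big(\bigwedge_{a\in A}Dp_a\wedge\bigwedge_{a\ne b}\neg(p_a\wedge p_b)\wedge\bigvee_{t\in T}\theta_t\Big)\wedge\bigwedge_{t\in T}\Diamond\theta_t.$$
In a model of $\delta_{\mathbf A}$, each world $w$ satisfies $p_a$ for exactly one $a=:e(w)$. Put $\tau(w)=(e(w),e[R(w)])$. Since the $p_a$ are defined everywhere, $\theta_t$ holds at $w$ iff $t=\tau(w)$. Moreover $\tau[W]=T$.

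**Proof of Lemma 4.** *Step 1: a model with enough undefined atoms.* The formula $\delta_{\mathbf A}$ holds in the tower of $(\mathbf A,\emptyset)$ when $v(p_a)=\{a\}$ and all levels are $0$. So it is $L$-consistent.

Enumerate all formulas as $\psi_0,\psi_1,\dots$, and put $\chi_0=\delta_{\mathbf A}$. If $\chi_n\wedge\psi_n$ is $L$-consistent, choose an atom $q$ not occurring in it and put
$$\chi_{n+1}=\chi_n\wedge\Diamond(\psi_n\wedge\neg Dq).$$
This is $L$-consistent by Lemma 1. Otherwise put $\chi_{n+1}=\chi_n$.

Take an $L$-model $\mathcal M$ satisfying all $\chi_n$. They are conjunctions of formulas beginning with $\boxplus$ or $\Diamond$, so they hold at every world. If $\psi_n$ holds somewhere in $\mathcal M$, then $\chi_n\wedge\psi_n$ is $L$-consistent. Therefore:

$(*)$ Every formula true somewhere in $\mathcal M$ is true at a world where some atom is undefined.

*Step 2: finding the floors.* Enumerate $\mathsf{Prop}$ as $q_1,q_2,\dots$. Let $U_j$ be the set of worlds where $q_1,\dots,q_j$ are all defined, so that $U_0=W$. The finite sets $\tau[U_j]$ decrease, and are eventually equal to some $Z\subseteq T$.

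For each $t\in\tau[U_j]$, apply $(*)$ to $\theta_t\wedge Dq_1\wedge\dots\wedge Dq_j$. As $T$ is finite, we obtain $\tau[U_j\setminus U_{j'}]=\tau[U_j]$ for all sufficiently large $j'$. So there are $0=j_0<j_1<\cdots$ with
$$\tau[U_{j_i}\setminus U_{j_{i+1}}]=\tau[U_{j_i}]=\begin{cases}T&\text{if }i=0,\\ Z&\text{if }i\ge1.\end{cases}\tag{1}$$

*Step 3: transfer.* Let $\varphi\in L$, and let $(v,\ell)$ be an interpretation on the tower of $(\mathbf A,Z)$. Choose $h\ge1$ bounding the levels of the atoms of $\varphi$. Let $\mathcal T_h$ be the submodel consisting of floors $0,\dots,h$. Define
$$\sigma(r)=p_{v(r)}\wedge\bigwedge_{1\le k\le j_{\ell(r)}}(q_k\vee\neg q_k)\qquad(r\in\mathsf{Prop}).$$
In the $L$-model $\mathcal M^\sigma$, the atom $r$ is true exactly on $e^{-1}[v(r)]$ and defined exactly on $U_{j_{\ell(r)}}$.

Put $i(w)=\max\{i\le h:w\in U_{j_i}\}$. By (1), the map $w\mapsto(\tau(w),i(w))$ sends $W$ onto $\mathcal T_h$. An atom $r$ of $\varphi$ is defined at $w$ in $\mathcal M^\sigma$ iff $i(w)\ge\ell(r)$. So this map satisfies the hypothesis of transfer for $Var(\varphi)$, and $\varphi$ holds throughout $\mathcal T_h$. A second transfer, along $(t,i)\mapsto(t,\min(i,h))$, shows that $\varphi$ holds throughout the tower. ∎

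**Proof of Lemma 5.** Take an atom $q$ distinct from the $p_a$, and let
$$\gamma=\delta_{\mathbf A}\wedge\Diamond\neg Dq\wedge\bigwedge_{t\in Z}\Diamond(\theta_t\wedge Dq)\wedge\bigwedge_{t\in T\setminus Z}\neg\Diamond(\theta_t\wedge Dq).$$
This holds in the tower of $(\mathbf A,Z)$ when $v(p_a)=\{a\}$, $\ell(p_a)=0$ and $\ell(q)=1$. Hence $\neg\gamma\notin\Lambda(\mathcal K)$. So $\gamma$ holds in the tower of some $((A',T'),Z')\in\mathcal K$ under some $(v',\ell')$.

By $\delta_{\mathbf A}$, the sets $v'(p_a)$ are the fibres of a surjection $g:A'\to A$. We have $\tau(t',i)=g(t')$, so $g[T']=T$. By $\Diamond\neg Dq$, we have $\ell'(q)\ge1$. The situations that occur at worlds satisfying $Dq$ are therefore exactly those in $Z'$. The remaining conjuncts now say that $g[Z']=Z$. Thus $(\mathbf A,Z)$ is a quotient of a member of $\mathcal K$. ∎

**Proof of Lemma 6.** Let $\varphi$ have $j$ atoms, and suppose it fails in the tower of a member of $\mathcal K$. Let $g$ identify the states that agree on these atoms. Let $\ell_1<\dots<\ell_h$ be their distinct positive levels, so that $h\le j$. Replace each level $\ell_r$ by $r$, and transfer along
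$$(t,i)\mapsto\big(g(t),\,|\{r:\ell_r\le i\}|\big).$$
Then $\varphi$ fails on floors $0,\dots,h$ of the tower of a member of $\mathcal K$ with at most $2^j$ states, with its atoms at levels at most $h$. Conversely, any such failure transfers to the whole tower by $(t,i)\mapsto(t,\min(i,h))$. This leaves a computable finite list of finite models to check. ∎

## B Proof of Theorem 3

Call $g:[m]\to[n]$ *gradual on* $[z]$ if $g(i)\le1+\max\{g(j):j<i\}$ for all $i\le z$, where $\max\emptyset=0$. A *rigid surjection* is a surjection that is gradual on its whole domain. Equivalently, the least elements of its fibres come in increasing order. Rigid surjections are closed under composition, and every surjection $[m]\to[n]$ is a rigid one followed by a permutation.

We use the following form of the dual Ramsey theorem.

**Theorem (Graham–Rothschild [7]).** *For all $1\le n\le m$ and $c\ge1$ there is $m'$ with the following property. For every colouring of the rigid surjections $[m']\to[n]$ with $c$ colours, there is a rigid surjection $\rho:[m']\to[m]$ such that all maps $\pi\circ\rho$, with $\pi:[m]\to[n]$ a rigid surjection, have the same colour.*

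Adapting the terminology of [6], call a sequence of sets $Z_n\subseteq Y_n$ *stable* if $\pi[Z_m]=Z_n$ for every rigid surjection $\pi:[m]\to[n]$.

**Lemma 7.** *The minimal markings of $\mathsf N_{\rm ap}$ are exactly the classes consisting of the isomorphic copies of $(\mathbf F_n,Z_n)$, $n\ge1$, for a stable sequence $(Z_n)$.*

*Proof.* Such a class is closed under quotients, by the factorization of surjections just noted. It has one mark per structure up to isomorphism, so it is a minimal marking. It remains to show that every marking $\mathcal K$ includes such a class.

Fix $m$. Apply the Graham–Rothschild theorem successively for each $n\le m$, colouring a map onto $[n]$ by the image of the mark in $Y_n$. Homogeneity already obtained survives composition with further rigid surjections. We get $m'$ such that, for any $Z\subseteq Y_{m'}$, there is a rigid surjection $\rho:[m']\to[m]$ with this property: for each $n\le m$, the set $(\pi\circ\rho)[Z]$ is the same set $Z_n$ for all rigid surjections $\pi:[m]\to[n]$.

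Choose $Z$ with $(\mathbf F_{m'},Z)\in\mathcal K$. Then $(Z_1,\dots,Z_m)$ satisfies the stability condition, and each $(\mathbf F_n,Z_n)$ is in $\mathcal K$. The finite sequences with these two properties thus form an infinite, finitely branching tree. König's lemma gives the required stable sequence. ∎

**Lemma 8.** *Every termwise union of basic sequences is stable.*

*Proof.* Images commute with unions, so it suffices to treat one basic sequence. Let $\pi:[m]\to[n]$ be a rigid surjection. It fixes $1$ and does not increase the size of $F$. It sends $[b]$ onto some $[b']$, with $\pi(b+1)\le b'+1$ if $b<m$. So it preserves each shape and each condition, and maps the $m$th term into the $n$th.

To see that this map is onto, put $\mu(i)=\min\pi^{-1}(i)$ and $\mu(n+1)=m+1$. Lift $x$ to $\mu(x)$ and $F$ to $\mu[F]$. In the first two rows, keep $H$. In the last two, lift $H=[b]$ to $[\mu(b+1)-1]$. Since $\mu$ is increasing and $\mu(1)=1$, the lift has the required shape and satisfies the chosen condition. Its image under $\pi$ is $(x,H\cup F)$. ∎

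For the converse, the main point is that rigidity is only needed up to a gap in $S$.

**Lemma 9.** *Let $(Z_n)$ be stable, $(x,S)\in Z_m$ and $z\in[m]\setminus S$. If $g:[m]\to[n]$ is any map that is gradual on $[z]$, then $g(x,S)\in Z_n$.*

*Proof.* Let $\lambda:[m+n]\to[m]$ be the nondecreasing surjection whose fibre over $z$ has $n+1$ elements. By stability, $(x,S)=\lambda(x',S')$ for some $(x',S')\in Z_{m+n}$. This fibre is disjoint from $S'$.

Choose $n$ elements of the fibre other than $x'$. Alter $g\circ\lambda$ so that it takes the values $1,\dots,n$ on them, in order, and call the result $\pi$. Then $\pi$ is gradual up to the end of the fibre, because $g$ is gradual on $[z]$. By that point it has taken every value, so it is a rigid surjection. Hence $g(x,S)=\pi(x',S')\in Z_n$. ∎

**Lemma 10.** *Every stable sequence $(Z_n)$ is a termwise union of basic sequences.*

*Proof.* Let $y=(x,S)\in Z_m$. We find a basic sequence that contains $y$ in its $m$th term and is termwise included in $(Z_n)$.

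For $r\ge1$, let $\lambda_r:[m+r-1]\to[m]$ be the nondecreasing surjection whose fibre over $1$ is $[r]$. By stability, choose $y_r=(x_r,S_r)\in Z_{m+r-1}$ with $\lambda_r(y_r)=y$.

*Case 1: $[r]\not\subseteq S_r$ for some $r$.* If $g:[m]\to[n]$ satisfies $g(1)=1$, then $g\circ\lambda_r$ is gradual on $[r]$. So $g(y)\in Z_n$, by Lemma 9 applied to $y_r$.

Take the basic sequence from the first two rows with $H=S\cap\{1\}$ and $k=|S\setminus\{1\}|$. Choose the condition "$x=1$" if $x=1$, the condition "$x\in F$" if $x\in S\setminus\{1\}$, and none otherwise. This sequence contains $y$.

Let $(x^*,H\cup F)$ be a member of its $n$th term. There is a map $g:[m]\to[n]$ with $g(1)=1$ and $g(x)=x^*$ that sends $S\setminus\{1\}$ onto $F$, or into $\{1\}$ if $F$ is empty. In the latter case $H=\{1\}$. So $(x^*,H\cup F)=g(y)\in Z_n$.

*Case 2: $[r]\subseteq S_r$ for all $r$, and $S\ne[m]$.* Let $a\ge1$ be greatest with $[a]\subseteq S$, so that $a<m$. Take the basic sequence from the third row with $k=|S\setminus[a]|$. Choose the condition on its members $(x^*,[b]\cup F)$ as follows.

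| Position of $x$ in $y$ | Condition |
|---|---|
| $x=1$ | $x^*=1$ |
| $1<x\le a$ | $x^*\le b$ |
| $x=a+1$ | $x^*\le b+1$ |
| $x\in S\setminus[a]$ | $x^*\in F$ |
| otherwise | none |

This sequence contains $y$. Let $(x^*,[b]\cup F)$ be a member of its $n$th term. Choose $g:[m]\to[n]$ with $g(x)=x^*$ that sends $S\setminus[a]$ onto $F$, or into $\{1\}$ if $F$ is empty, and sends all remaining points to $1$. Then $g(1)=1$, $g$ maps $[a]$ into $[b]$, and $g(a+1)\le b+1$.

Put $r=b+1$. Alter $g\circ\lambda_r$ so that it takes the values $1,\dots,b$, in order, on $b$ elements of $[r]$ other than $x_r$. Call the result $g'$. Since $[r]\subseteq S_r$, we have $g'(y_r)=(x^*,[b]\cup F)$. Moreover, $g'$ is gradual on $[r+a]$. The point $r+a$ lies outside $S_r$, because $\lambda_r(r+a)=a+1\notin S$. By Lemma 9, $g'(y_r)\in Z_n$.

*Case 3: $[r]\subseteq S_r$ for all $r$, and $S=[m]$.* Take the fourth row, with the condition "$x=1$" if $x=1$ and none otherwise. This sequence contains $y$. Given a member $(x^*,[n])$, let $g$ send $x$ to $x^*$ and all other points to $1$. Define $g'$ from $g$ as in Case 2, with $b=n$. Then $g'$ is itself a rigid surjection, so $(x^*,[n])=g'(y_r)\in Z_n$. ∎

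**Proof of Theorem 3.** The description of the optimal solutions follows from Theorem 1 and Lemmas 7, 8 and 10.

There are thirteen choices of a row and a condition, and for each choice the basic sequences increase with $k$. A union is therefore determined by which choices it uses and, for each of them, the supremum in $\mathbb N\cup\{\infty\}$ of the values of $k$ used. So there are countably many unions, and each is computable. By Lemma 6, the corresponding logics are decidable.

Finally, take $H=\emptyset$ and no condition. For $k\ge1$, this marks the situations $(x,S)$ with $|S|\le k$. These markings are pairwise distinct, so by Theorem 1 there are infinitely many optimal solutions. ∎
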